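\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rall}{R^{\mathrm{all}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rep}{Rep}

\begin{document}

\title{Code-Independent Linear Private Information Retrieval
with Arbitrary Collusion Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some private information retrieval (PIR) schemes for coded data use the storage code only when decoding, so that the same queries serve many codes. We ask for the best rate of such a scheme under an arbitrary collusion pattern, and answer the question for linear schemes in the limit of many files. If the queries must work for every $[n,k]$ MDS array code, the optimal rate is the value of an explicit linear program. If they must work for almost every array code of a given block size, the optimal rate tends, as the block size grows, to a subspace relaxation of that program. When any $t\le n-k$ servers collude, both values equal $\binom{n-t}{k}/\binom nk$. There are also patterns with $n=2k$ for which the first value is arbitrarily close to $0$ and the second is arbitrarily close to the collusion-free rate $1/2$. For schemes that serve almost every scalar code, we find the optimal rate when the maximal colluding sets partition the servers, and when they all have size $n-k$.
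\end{abstract}

\section{Introduction}

A PIR scheme \cite{chor} lets a user fetch one of $m$ files from $n$ servers while hiding its index. The rate of the scheme is the file size divided by the download. The sets of servers that may compare their queries form the \emph{collusion pattern} $\T$.

{\em Replicated data:} Sun and Jafar found the capacity without collusion \cite{sj1} and when any $t$ servers collude \cite{sj2}. Yao, Liu and Kang \cite{ylk} expressed the capacity for an arbitrary pattern through a linear program.

{\em Coded data:} For an $[n,k]$ maximum distance separable (MDS) code and no collusion, the capacity tends to $1-k/n$ as $m$ grows \cite{bu}. Against any $t$ servers, generalized Reed--Solomon (GRS) codes allow the rate $1-(k+t-1)/n$ \cite{fghk}, and every scalar MDS code allows the rate $1/(k+t)$ \cite{tge}, provided $t\le n-k$. For schemes and converses with two files see \cite{sj3,stxz}, and for converses for certain classes of linear schemes see \cite{hflh}. Arbitrary patterns were introduced by Tajeddine \emph{et al.} \cite{source}, who improved on the threshold schemes for several kinds of pattern and left exact rates for future work.

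{\em Independence of the code:} The schemes of \cite{source} are of two kinds. Those built on \cite{fghk} need a retrieval code matched to the storage code. Those for disconnected patterns use the repetition code, and their queries never refer to the generator matrix. The second property is useful when the code was chosen for other reasons, such as repair bandwidth, or when its coefficients change during repair. It is called \emph{universality} in \cite{tge}, where it is shown to cost nothing asymptotically without collusion, and where it is asked whether code and scheme must be designed jointly. Zhang and Ge \cite{zg1} gave a scheme against any $t$ servers that suits every MDS code and has limiting rate $\binom{n-t}k/\binom nk$. They extended it to arbitrary patterns by choosing a family of $k$-sets of servers \cite[Sec.~VII]{zg2}. We know of no converse that exploits independence of the code. Our question is therefore: \emph{given $\T$, what is the best rate of a scheme whose queries do not depend on the code?}

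{\em Contributions:} As in \cite{source}, all schemes are linear. Our upper bounds hold for every $m$ with an additive term $k/m$, and we describe them here for $m\to\infty$. For schemes that serve every MDS array code, the optimal rate is
\begin{equation}\label{eq:lp}
\kappa(\T,k)=\max_{p}\ \min_{T\in\T}\ \sum_{S\cap T=\emptyset}p(S),
\end{equation}
where $p$ runs over the probability distributions on $k$-subsets of $[n]$ (Theorem~\ref{thm:all}). Achievability is essentially due to \cite{zg2}, and the converse is new. For schemes that serve almost every code of block size $b$, the optimal rate tends, as $b\to\infty$, to a subspace relaxation $\kappa^*$ of \eqref{eq:lp} (Theorem~\ref{thm:gen}). Under $t$-collusion the two values agree, so the scheme of \cite{zg1} is asymptotically optimal in both senses. On certain connected patterns they are far apart (Theorem~\ref{thm:gap}).

These two converses use array codes. For schemes that need to serve only almost every scalar code, we find the optimal rate for two families of patterns (Theorems~\ref{thm:part} and~\ref{thm:crit}), including the partitions of \cite{source}. We do not settle the scalar case for general patterns.

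\section{Preliminary Definitions}

Fix $1\le k<n$ and a finite field $\F$ with algebraic closure $\Fb$. A collusion pattern is a non-empty family $\T$ of subsets of $[n]$ that is closed under taking subsets. We write $\T=\langle T_1,\dots,T_r\rangle$ if the $T_a$ are its maximal members.

A \emph{code of block size $b$} is a matrix $G=[G_1|\cdots|G_n]$ with blocks of size $kb\times b$ and entries in a finite extension of $\F$. It is \emph{MDS} if any $k$ blocks form an invertible matrix. Codes with $b=1$ are \emph{scalar}, and general $b$ gives the array codes. Each file consists of $s$ stripes, which are row vectors of length $kb$. The $ms$ stripes are the rows of a matrix $X$, and server $j$ stores $XG_j$.

\begin{definition}
A \emph{linear scheme} consists of a number $s\ge1$ and, for each $i\in[m]$, a finitely supported distribution on tuples $(q^i_1,\dots,q^i_n)$ of matrices over $\F$ with $ms$ columns. Server $j$ returns $q^i_jXG_j$. The scheme is \emph{$\T$-secure} if, for each $T\in\T$, the law of $(q^i_j)_{j\in T}$ does not depend on $i$. Its \emph{rate} is $R=ks/\Delta$, where $\Delta$ is the expected total number of rows of the $n$ matrices.
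\end{definition}

Here and below, expectations are over a uniform index $i$ and the query. The definition does not involve $G$ or $b$ until the servers respond. The user may use $G$ to decode.

Unless stated otherwise, vector spaces are over $\Fb$. Let $Q_j\subseteq\Fb^{ms}$ be the row space of $q^i_j$, and let $E_i$ be spanned by the $s$ coordinate vectors belonging to file $i$. Let $V=\Fb^{kb}$, and let $V_j$ be the column space of $G_j$. We write $Q_T=\sum_{j\in T}Q_j$, and likewise $V_T$. Identify $v\otimes z$ with the functional $X\mapsto zXv$. The responses then determine file $i$ exactly when
\begin{equation}\label{eq:dec}
V\otimes E_i\subseteq\sum_{j}V_j\otimes Q_j .
\end{equation}
The scheme \emph{serves} $G$ if \eqref{eq:dec} holds for all $i$ and all queries.

\begin{definition}
A linear scheme is \emph{universal} if it serves every MDS code of every block size. It is \emph{$b$-generic} if it serves all codes in a non-empty Zariski-open subset of $\Fb^{kb\times nb}$. The suprema of the rates of $\T$-secure schemes of these two kinds are denoted by $\Rall_m$ and $R^b_m$.
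\end{definition}

A $b$-generic scheme thus serves a random code of block size $b$ over an extension $\K$ with probability $1-O(1/|\K|)$. Being MDS is an open condition, so $\Rall_m\le R^b_m$. A code over $\K$ is also a code over $\F$ of block size $b[\K:\F]$, so universality can be tested over $\F$ alone.

All our converses use security only through the next lemma.

\begin{lemma}\label{lem:priv}
In a $\T$-secure scheme, $\Ex\dim(E_i\cap Q_T)\le\Delta/m$ for every $T\in\T$.
\end{lemma}
\begin{IEEEproof}
The space $Q_T$ is independent of $i$, so the expectation equals $\frac1m\Ex\sum_{\ell=1}^m\dim(E_\ell\cap Q_T)$. The $E_\ell$ form a direct sum. Hence the inner sum is at most $\dim Q_T$, which is at most the number of rows.
\end{IEEEproof}

\section{A PIR Scheme from Subspace Arrangements}

An \emph{arrangement} $(Z;Q)$ is a finite-dimensional space $Z\neq0$ with a list of subspaces $Q_1,\dots,Q_n$. Put $|Q|=\sum_j\dim Q_j$. We say that the arrangement \emph{fills} a code if
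\begin{equation}\label{eq:fill}
\sum_jV_j\otimes Q_j=V\otimes Z .
\end{equation}
The following is a multi-stripe form of the $(D,e)$-retrieval scheme of \cite{fghk}, with the security criterion of \cite[Prop.~1]{source}.

\begin{proposition}\label{prop:scheme}
Suppose that $s_0=\min_{T\in\T}\dim(Z/Q_T)$ is positive and that $(Z;Q)$ fills some code of block size $b$, not necessarily MDS. Then for every $m$ there is a $\T$-secure $b$-generic scheme of rate $ks_0/|Q|$. If the arrangement is defined over $\F$ and fills every MDS code, the scheme is universal.
\end{proposition}
\begin{IEEEproof}
As $\Fb$ is infinite, some $s_0$-dimensional $E\subseteq Z$ meets every $Q_T$, $T\in\T$, trivially. All these spaces are defined over a finite extension $\K$. Regard their $\K$-points as $\F$-spaces, which multiplies every dimension by $[\K:\F]$. Extended back to $\Fb$, the new arrangement is the direct sum of the Galois conjugates of the old one. Each conjugate fills a conjugate code, and \eqref{eq:fill} is an open condition on $G$. So the new arrangement fills all codes in a non-empty open set. If the old arrangement is defined over $\F$, it equals its conjugates, and the new one fills the same codes as before.

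Now work over $\F$, and let $s=\dim_\F E$. To retrieve file $i$, the user draws a linear map $\psi:Z\to\F^{ms}$ uniformly among those that extend a fixed isomorphism $E\to E_i$. Server $j$ receives the images of a fixed basis of $Q_j$. Since $E\cap Q_T=0$, the restriction of $\psi$ to $Q_T$ is a uniformly random linear map, whatever $i$ is. This proves security. Applying $1\otimes\psi$ to \eqref{eq:fill} gives \eqref{eq:dec}.
\end{IEEEproof}

\begin{example}\label{ex:pairs}
Let $n=6$, $k=3$, $\F=\F_7$ and $\T=\langle\{1,2\},\{3,4\},\{5,6\}\rangle$. With $s=1$ and $u\in\F^m$ uniform, send $u$, $u+e_i$ and $u+2e_i$ to the three pairs. This is the $(\rep,e)$-scheme of \cite{source} with $e=(0,0,1,1,2,2)$. Its arrangement assigns to the pairs three distinct lines in a plane, spanned by vectors with $z_1+z_2+z_3=0$.

A relation $\sum_av_a\otimes z_a=0$ means that $v_1=v_2=v_3$. So the arrangement fills a scalar MDS code exactly when the three planes $V_{T_a}$ meet in $0$. The scheme is therefore $1$-generic, with rate $1/2$.

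It is not universal. Take the code with columns $(1,x,x^2)^\top$, and give the pairs the points $\pm1,\pm2,\pm3$. All three planes contain $(0,1,0)^\top$. When $u$ and $e_i$ are independent, the responses span five dimensions, of which three are taken up by $V\otimes u$. Only two symbols of the file are recovered.
\end{example}

\section{Schemes for Every MDS Code}

One way of decoding works for all MDS codes. Suppose that, modulo what is already decoded, $k$ servers have been asked for the same combination of stripes. Then that combination can be decoded too. Formally, start from $Z_0=0$. As long as there are a vector $z_a\notin Z_{a-1}$ and a $k$-set $S_a$ with
\begin{equation}\label{eq:peel}
z_a\in Q_j+Z_{a-1}\quad\text{for all }j\in S_a,
\end{equation}
put $Z_a=Z_{a-1}+\langle z_a\rangle$. Call this process \emph{peeling}, and let $U=Z_w$ be the space at which it stops. The next lemma says that nothing else can be decoded universally.

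\begin{lemma}\label{lem:peel}
A vector $z\in\Fb^{ms}$ satisfies $V\otimes z\subseteq\sum_jV_j\otimes Q_j$ for every MDS code of every block size if and only if $z\in U$.
\end{lemma}
\begin{IEEEproof}
For an MDS code we have $V=V_{S_a}$. So \eqref{eq:peel} and induction on $a$ give $V\otimes Z_a\subseteq\sum_jV_j\otimes Q_j$.

Conversely, let $z\notin U$. We build a code out of the queries. Put $A=\Fb^{ms}/U$ and $b=\dim A$, and let $A_j$ be the image of $Q_j$ in $A$. Because peeling has stopped, any $k$ of the $A_j$ meet in $0$. Choose linear maps $\pi_j:A\to\Fb^b$ with kernels $A_j$, and identify $A$ with a subspace of the row space $\Fb^{kb}$.

Consider the affine space of all tuples $(G_j)$ in which $G_j:\Fb^{kb}\to\Fb^b$ extends $\pi_j$. For a $k$-set $S$, the map $(\pi_j)_{j\in S}:A\to\Fb^{kb}$ is injective, so it extends to an automorphism of $\Fb^{kb}$. Thus $\det[G_j]_{j\in S}$ is a non-zero polynomial on this affine space. A point at which none of these polynomials vanishes is an MDS code.

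Let the database $X$ be the matrix of the map $\Fb^{ms}\to A\subseteq\Fb^{kb}$. Then $qXG_j=0$ for all $j$ and all $q\in Q_j$, while $zX\ne0$. So $X$ is annihilated by $\sum_jV_j\otimes Q_j$ but not by $V\otimes z$.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
For every pattern $\T$ and every $m$, the best rate of a universal linear scheme satisfies
\[
\kappa(\T,k)\le\Rall_m\le\kappa(\T,k)+k/m .
\]
\end{theorem}
\begin{IEEEproof}
The program \eqref{eq:lp} has a rational optimum. Write it as the uniform distribution on a list $S_1,\dots,S_w$, with repetitions allowed. Let $Z$ have basis $z_1,\dots,z_w$, and put
\begin{equation}\label{eq:coord}
Q_j=\langle z_a: j\in S_a\rangle .
\end{equation}
This arrangement fills every MDS code. Moreover $|Q|=kw$ and $\dim(Z/Q_T)=\#\{a:S_a\cap T=\emptyset\}$. If $\kappa>0$, Proposition~\ref{prop:scheme} gives a universal scheme of rate $\kappa$.

For the upper bound, take a $\T$-secure universal scheme and peel each query. We obtain a random list $S_1,\dots,S_w$ and a space $U$, which contains $E_i$ by Lemma~\ref{lem:peel}. If $j\in S_a$, then $Q_j$ contains a vector of $Z_a\setminus Z_{a-1}$. Such vectors are independent for distinct $a$. Hence $|Q|\ge kw$, and $\dim(Q_T\cap U)\ge\#\{a:S_a\cap T\ne\emptyset\}$. It follows that
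\[
\#\{a:S_a\cap T=\emptyset\}\ge\dim\frac{U}{Q_T\cap U}\ge s-\dim(E_i\cap Q_T).
\]
Define the distribution $p(S)=\Ex\,\#\{a:S_a=S\}/\Ex w$. By \eqref{eq:lp}, some $T\in\T$ has $\sum_{S\cap T=\emptyset}p(S)\le\kappa$. For this $T$, Lemma~\ref{lem:priv} gives
\[
s-\Delta/m\le\kappa\,\Ex w\le\kappa\Delta/k .
\]
Multiplying by $k/\Delta$ finishes the proof.
\end{IEEEproof}

In Example~\ref{ex:pairs}, a $3$-set avoids at most one pair, and $\kappa=1/3$. So for large $m$ no universal scheme comes close to the rate $1/2$ found there.

\begin{example}
Let $n=5$ and $k=2$, and let $\T$ be generated by all pairs together with $\{3,4,5\}$. With a GRS code, the rate $2/5$ is achieved in \cite[Ex.~4]{source}. The uniform distribution on $\{1,2\},\{3,4\},\{3,5\},\{4,5\}$ shows that $\kappa\ge1/4$. Now choose $T=\{3,4,5\}$ with probability $1/4$, and each of the six pairs that meet both $\{1,2\}$ and $\{3,4,5\}$ with probability $1/8$. Every $2$-set avoids $T$ with probability $1/4$, so $\kappa=1/4$.
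\end{example}

\section{Schemes for Almost Every Code}

Example~\ref{ex:pairs} shows that giving up a few codes can raise the rate. We now describe the arrangements that become available.

\begin{definition}
For a real number $a>0$, an arrangement $(Z;Q)$ is an \emph{$a$-cover} if every subspace $W\subseteq Z$ satisfies
\begin{equation}\label{eq:cover}
\sum_j\dim\frac{Q_j+W}{W}\ge a\dim\frac ZW .
\end{equation}
It is \emph{tight} if also $|Q|=a\dim Z$. We put
\[
\kappa^*(\T,k)=\sup_{k\text{-covers}}\ \min_{T\in\T}\frac{\dim(Z/Q_T)}{\dim Z}.
\]
\end{definition}

The number $\kappa^*$ depends on $\F$ at most through its characteristic. When $|Q|=a\dim Z$, condition \eqref{eq:cover} reads
\begin{equation}\label{eq:ss}
\sum_j\dim(Q_j\cap W)\le a\dim W,
\end{equation}
which is semistability in the sense of King \cite{king}.

A direct sum of $a$-covers is an $a$-cover. Indeed, given $W\subseteq Z\oplus Z'$, let $W_1=W\cap Z$ and let $W_2$ be the projection of $W$ to $Z'$. The image of $Q_j\oplus Q'_j$ modulo $W$ contains the image of $Q_j$ in $Z/W_1$ and maps onto the image of $Q_j'$ in $Z'/W_2$, so the two inequalities add up.

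In particular \eqref{eq:coord} is a $k$-cover, and $\kappa\le\kappa^*$. Taking direct sums with rational multiplicities and passing to the limit, we also see that any finitely supported random $k$-cover satisfies
\begin{equation}\label{eq:avg}
\min_{T\in\T}\Ex\dim(Z/Q_T)\le\kappa^*\,\Ex\dim Z .
\end{equation}

For any arrangement, define
\begin{align*}
\varphi(W)&=k\dim W+\sum_j\dim\frac{Q_j+W}W\\
&=|Q|+k\dim W-\sum_j\dim(Q_j\cap W),
\end{align*}
and let $\nu=\min_W\varphi(W)$. Then $\nu\le|Q|$ and $\nu\le k\dim Z$, with equality in the latter exactly for $k$-covers. The second expression shows that $\varphi$ is submodular. So its minimizers are closed under sum and intersection.

\begin{lemma}\label{lem:adjust}
(a) Every $k$-cover becomes a tight $k$-cover when the $Q_j$ are replaced by suitable subspaces.
(b) Every arrangement becomes a $k$-cover after adding at most $k\dim Z-\nu$ vectors in total to the $Q_j$.
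\end{lemma}
\begin{IEEEproof}
(a) Suppose $|Q|>\nu=k\dim Z$, and let $W_0$ be the least minimizer. As $\varphi(W_0)<|Q|$, some $Q_j\cap W_0$ contains a vector $q\ne0$. Replace $Q_j$ by a complement of $\langle q\rangle$ in $Q_j$. This leaves $\varphi$ unchanged at all minimizers, since they contain $q$. Elsewhere $\varphi$ was at least $\nu+1$, and it drops by at most one. We still have a $k$-cover, and we repeat.

(b) Suppose $\nu<k\dim Z$, and let $W_1$ be the greatest minimizer. If $Q_j+W_1=Z$ for all $j$, then $\varphi(W_1)\ge k\dim Z$ because $n>k$. So there are $j$ and $z\notin Q_j+W_1$. Adding $z$ to $Q_j$ raises $\varphi$ at every minimizer and lowers it nowhere. Thus $\nu$ increases, and we repeat.
\end{IEEEproof}

We need one outside result. Let $\mathcal M$ be a linear space of $N\times N$ matrices over an algebraically closed field. Suppose that $\dim\sum_{M\in\mathcal M}MY\ge\dim Y$ for every subspace $Y$. Then $\mathcal M\otimes\mathrm{Mat}_{b\times b}$ contains an invertible matrix for every positive $b\ge N-1$. This is \cite[Thm.~1.8]{dm}, combined with the description of the null cone by shrunk subspaces \cite{bd,iqs}.

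\begin{lemma}\label{lem:fill}
For all sufficiently large $b$, a given $k$-cover fills some code of block size $b$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:adjust}(a) we may assume that the cover is tight. Let $\mathcal M$ consist of the maps
\[
\textstyle\bigoplus_jQ_j\to\Fb^k\otimes Z,\qquad(q_j)\mapsto\sum_jg_j\otimes q_j,
\]
with $g_j\in\Fb^k$. They are square matrices. Given a subspace $Y$ of the domain, let $W$ be spanned by the entries $q_j$ of its elements. Then $\sum_MMY=\Fb^k\otimes W$, and $\dim Y\le\sum_j\dim(Q_j\cap W)\le k\dim W$ by \eqref{eq:ss}. So the quoted result applies. An element of $\mathcal M\otimes\mathrm{Mat}_{b\times b}$ is obtained by replacing each $g_j$ with a $kb\times b$ matrix $G_j$, and its image is $\sum_jV_j\otimes Q_j$.
\end{IEEEproof}

Lemmas~\ref{lem:adjust}(a) and~\ref{lem:fill} hold for all positive integers $k$ and $n$, since their proofs do not use $k<n$.

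For the converse we need an estimate that is uniform in the size of the scheme. Let $\rho(x,y)$ be the largest dimension of $\sum_jV_j\otimes Q_j$ when each $V_j\subseteq\Fb^{kx}$ is spanned by $y$ vectors. The number $\nu$ is a non-commutative rank, and comparisons between ordinary and non-commutative rank are known \cite{fr,bjp}. We give a direct proof of the one we need. It combines the maximal-rank argument behind the factor-two bound of \cite{fr} with the rectangular blow-ups of \cite{dm}.

\begin{lemma}\label{lem:rank}
Let $\eta_b=1/(\sqrt{2b}-1)$. Every arrangement satisfies
\[
b\nu/(1+\eta_b)\le\rho(b,b)\le b\nu .
\]
\end{lemma}
\begin{IEEEproof}
For any $W$, the space $V\otimes W+\sum_jV_j\otimes Q_j$ has dimension at most $b\varphi(W)$. This gives the upper bound.

Let $x,y\ge1$. Choose vectors $g_{j\ell}\in V=\Fb^{kx}$ for $j\in[n]$ and $\ell\in[y]$, and consider
\[
\textstyle M:\bigoplus_{j,\ell}Q_j\to V\otimes Z,\qquad(q_{j\ell})\mapsto\sum_{j,\ell}g_{j\ell}\otimes q_{j\ell}.
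\]
For a generic choice, $M$ has rank $\rho(x,y)$. Its rank becomes $\rho(x-1,y)$ if we delete the last $k$ coordinates of $V$, and $\rho(x,y-1)$ if we delete the summands with $\ell=y$. Let $W$ be spanned by all entries of all elements of $\ker M$.

Any other map $M'$ of the same form sends $\ker M$ into $\im M$. Otherwise $M+\lambda M'$ would have larger rank than $M$ for all but finitely many $\lambda$. Taking $M'$ with a single non-zero vector $g'_{j\ell}$, we obtain
\begin{equation}\label{eq:ker}
V\otimes W\subseteq\im M .
\end{equation}
Deleting $k$ coordinates of $V$ therefore kills at least $k\dim W$ dimensions of $\im M$, so
\[
\rho(x,y)-\rho(x-1,y)\ge k\dim W .
\]
Next, $\rho(x,y)-\rho(x,y-1)$ equals $|Q|$ minus the dimension of the projection of $\ker M$ to the summands with $\ell=y$. That projection lies in $\bigoplus_j(Q_j\cap W)$. Adding the two estimates gives
\[
2\rho(x,y)-\rho(x-1,y)-\rho(x,y-1)\ge\varphi(W)\ge\nu .
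\]

Start a walk at $(b,b)$, and at each step decrease a uniformly chosen coordinate by one. Let $\tau\le2b$ be the first time it reaches an axis, where $\rho=0$. The last inequality gives $\rho(b,b)\ge\frac\nu2\Ex\tau$. The difference $x-y$ is a simple random walk, so at time $\tau$ we have $\Ex(x-y)^2=\Ex\tau\le2b$. At that time also $|x-y|=2b-\tau$. Hence $\Ex\tau\ge2b-\sqrt{2b}=2b/(1+\eta_b)$.
\end{IEEEproof}

\begin{theorem}\label{thm:gen}
For every pattern $\T$ and all $b$ and $m$, the best rate of a $b$-generic linear scheme satisfies
\[
R^b_m\le\kappa^*(\T,k)+k/m+(k+1)\eta_b .
\]
For every $\varepsilon>0$ there is a $b_0$ such that $R^b_m\ge\kappa^*(\T,k)-\varepsilon$ for all $b\ge b_0$ and all $m$. In particular, $R^b_m\to\kappa^*(\T,k)$ as $b,m\to\infty$.
\end{theorem}
\begin{IEEEproof}
For the lower bound, assume $\kappa^*>\varepsilon$ and take a $k$-cover within $\varepsilon$ of the supremum. Making it tight can only increase each $\dim(Z/Q_T)$. Lemma~\ref{lem:fill} and Proposition~\ref{prop:scheme} then give the scheme.

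For the upper bound, fix a query of a $\T$-secure $b$-generic scheme, and write $E=E_i$. Put $Q'_j=Q_j+E$, and use primes for the quantities attached to this arrangement. By \eqref{eq:dec}, $\sum_jV_j\otimes Q'_j=\sum_jV_j\otimes Q_j$ on a non-empty open set of codes. So $\rho'(b,b)=\rho(b,b)$, and Lemma~\ref{lem:rank} gives
\[
\nu'\le(1+\eta_b)\nu .
\]
Let $U$ minimize $\varphi'$. Every $Q'_j$ contains $E$, so
\[
\varphi'(U+E)=\varphi'(U)-(n-k)\dim\frac{U+E}U .
\]
Hence $E\subseteq U$, and therefore $\varphi(U)=\varphi'(U)=\nu'$. In particular
\begin{equation}\label{eq:dimU}
k\dim U\le\nu'\le(1+\eta_b)|Q| .
\end{equation}

The arrangement of the spaces $Q_j\cap U$ in $U$ has, at $W\subseteq U$, the $\varphi$-value
\[
k\dim U+\varphi(W)-\varphi(U)\ge k\dim U-(\nu'-\nu).
\]
By Lemma~\ref{lem:adjust}(b), adding at most $\nu'-\nu\le\eta_b|Q|$ vectors turns it into a $k$-cover $(U;\tilde Q)$. Since $E\subseteq U$, every $T\in\T$ satisfies
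\[
\dim(U/\tilde Q_T)\ge s-\dim(E\cap Q_T)-\eta_b|Q| .
\]
Now average over the queries, using $\Ex|Q|\le\Delta$, Lemma~\ref{lem:priv}, \eqref{eq:avg} and \eqref{eq:dimU}. We get
\[
s-\Delta/m-\eta_b\Delta\le\kappa^*(1+\eta_b)\Delta/k .
\]
Multiply by $k/\Delta$ and use $\kappa^*\le1$.
\end{IEEEproof}

\section{Comparing the Two Rates}

Under $t$-collusion, giving up a few codes does not help.

\begin{corollary}\label{cor:t}
If $\T$ consists of all sets of size at most $t\le n-k$, then $\kappa=\kappa^*=\binom{n-t}k/\binom nk$.
\end{corollary}
\begin{IEEEproof}
The uniform distribution in \eqref{eq:lp} gives the lower bound. Given a $k$-cover, put $c(S)=\dim(Z/Q_S)$. Taking $W=Q_S$ in \eqref{eq:cover} yields
\[
\sum_{j\notin S}\bigl(c(S)-c(S\cup\{j\})\bigr)\ge k\,c(S).
\]
So the averages $c_u$ of $c$ over the $u$-sets satisfy $(n-u)c_{u+1}\le(n-u-k)c_u$. Therefore
\[
\frac{c_t}{c_0}\le\prod_{u=0}^{t-1}\frac{n-u-k}{n-u}=\binom{n-t}k\Big/\binom nk .
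\]
Since $c_0=\dim Z$ and $\kappa\le\kappa^*$, the claim follows.
\end{IEEEproof}

For $k=n/2$ and $t=n/4$, this value is at most $2^{-n/4}$. A user who knows that the code is a given GRS code achieves a rate above $1/4$ \cite{fghk}.

Other patterns behave quite differently. In \cite{source}, collusion-free rates are obtained from disconnected patterns. The next theorem comes arbitrarily close to such a rate on a connected pattern, for almost every code, although all universal schemes are poor there.

\begin{theorem}\label{thm:gap}
For every $\F$ and $\varepsilon>0$ there are $n=2k$ and a connected pattern $\T$ on $[n]$ such that $\kappa(\T,k)<\varepsilon$, while $\kappa^*(\T,k)>\frac12-\varepsilon$ and $R^b_m>\frac12-\varepsilon$ for all $b\ge1$ and all $m$.
\end{theorem}
\begin{IEEEproof}
Let $\K$ be an extension of $\F$ with $h$ elements, and let $d\ge2$. The servers are the pairs $(A,\sigma)$ with $A\in\K^{d\times d}$ and $\sigma\in\{0,1\}$, and $k=h^{d^2}$. For each $A$ and each non-zero $u\in\K^d$, let
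\[
T_{A,u}=\{(A+u\xi^\top,\sigma):\xi\in\K^d,\ \sigma\in\{0,1\}\}
\]
be a colluding set. Every matrix is a sum of matrices of rank one, so the pattern is connected.

Let $Z=\Fb^d\oplus\Fb^d$, and give server $(A,\sigma)$ the graph $\{(x,Ax):x\in\Fb^d\}$. The spaces of the servers in $T_{A,u}$ lie in the span of this graph and $(0,u)$, which has codimension $d-1$. Index a basis of $\Fb^k$ by the matrices $A$, and give the servers $(A,0)$ and $(A+I,1)$ the $A$-th basis vector as their column. The graphs of $A$ and $A+I$ are complementary, so the arrangement fills this scalar code. It also fills its tensor product with the $b\times b$ identity matrix. By the upper bound in Lemma~\ref{lem:rank} it is a $k$-cover. Hence $\kappa^*\ge(d-1)/(2d)$, and Proposition~\ref{prop:scheme} gives $R^b_m\ge(d-1)/(2d)$.

Now let $S$ be any $k$-set, and let $f(A)$ be the fraction of the two servers $(A,\sigma)$ that lie in $S$. Then $f$ has mean $1/2$ and variance at most $1/4$. Let $f_u(A)$ be the average of $f(A+u\xi^\top)$ over $\xi$. Expand $f$ in the characters $A\mapsto\chi(\tr BA)$, where $\chi$ is a non-trivial additive character of $\K$. Passing to $f_u$ keeps exactly the terms with $Bu=0$. For $B\ne0$, a uniform non-zero $u$ has this property with probability less than $1/h$. By Parseval's identity,
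\[
\Ex_{A,u}\bigl(f_u(A)-\tfrac12\bigr)^2\le\frac1{4h}.
\]
The set $S$ avoids $T_{A,u}$ exactly when $f_u(A)=0$. By Markov's inequality, this has probability at most $1/h$. Averaging over $S$ with any distribution $p$ gives $\kappa\le1/h$. Take $h$ and $d$ large.
\end{IEEEproof}

\section{Scalar Codes: Partitions and Large Colluding Sets}

The upper bound of Theorem~\ref{thm:gen} is empty for $b=1$. For two families of patterns we can nevertheless treat scalar codes exactly. In this section $g_1,\dots,g_n$ are the columns of a scalar code $G$.

First let $\T=\langle T_1,\dots,T_r\rangle$, where the $T_a$ partition $[n]$. For $G$ of rank $k$, put
\[
\alpha(G)=\min_{W\subsetneq V}\frac{\sum_a\dim\bigl((V_{T_a}+W)/W\bigr)}{\dim(V/W)}\ \ge1 .
\]
This takes finitely many values. Let $\alpha$ be the largest of them as $G$ varies over $\Fb$. In Example~\ref{ex:pairs} we have $\alpha=2$.

\begin{theorem}\label{thm:part}
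If the maximal colluding sets partition $[n]$, then the best rate of a $1$-generic linear scheme satisfies
\[
1-1/\alpha\le R^1_m\le1-1/\alpha+k/m .
\]
\end{theorem}
\begin{IEEEproof}
For the lower bound we exchange the roles of code and queries. We may assume $\alpha>1$. Take $G$ with $\alpha(G)=\alpha=x/y$, where $x$ and $y$ are positive integers. The spaces $V_{T_a}$, each listed $y$ times, form an $x$-cover of $V$. By Lemma~\ref{lem:fill}, for some $\beta$ there are a space $Z$ of dimension $x\beta$ and subspaces $P_a\subseteq Z$ of dimension at most $y\beta$ with $\sum_aV_{T_a}\otimes P_a=V\otimes Z$.

Select a basis of $V\otimes Z$ among the vectors $g_j\otimes z$ with $j\in T_a$ and $z\in P_a$. Let $Q_j$ be spanned by the vectors $z$ selected together with $g_j$. Then $(Z;Q)$ fills $G$, and $|Q|=k\dim Z$ and $Q_{T_a}\subseteq P_a$. Proposition~\ref{prop:scheme} gives a rate of at least $1-y/x$.

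For the upper bound, take a $\T$-secure $1$-generic scheme. For each query, consider the map $M:(q_j)\mapsto\sum_jg_j\otimes q_j$ on $\bigoplus_j(Q_j+E_i)$. Fix an MDS code $G$ that the scheme serves and at which all of these finitely many maps have maximal rank.

Fix a query, write $E=E_i$, and let $U=\{z:V\otimes z\subseteq\im M\}$. By \eqref{eq:dec}, $\im M=\sum_jV_j\otimes Q_j$ and $E\subseteq U$. Hence $k\dim U\le|Q|$.

We claim that $E$ can be decoded from the queries lying in $U$. Let $e\in E$ and $v=\sum_j\lambda_jg_j\in V$, and write $v\otimes e=\sum_jg_j\otimes q_j$ with $q_j\in Q_j$. Then $(q_j-\lambda_je)_j\in\ker M$. Inclusion \eqref{eq:ker} used only the maximality of the rank, so it shows that each $q_j$ lies in $U$. Putting $P_a=Q_{T_a}\cap U$, we conclude that
\begin{equation}\label{eq:sub}
V\otimes E\subseteq\sum_aV_{T_a}\otimes P_a .
\end{equation}

Let $W$ attain $\gamma=\alpha(G)\le\alpha$. Let $\bar V=V/W$ have dimension $c$, and let the image $\bar V_a$ of $V_{T_a}$ have dimension $c_a$. The $\bar V_a$ form a tight $\gamma$-cover of $\bar V$, so $\sum_ac_a=\gamma c$. By taking direct sums, the spaces $\bar V_a\otimes(U/E)$ satisfy \eqref{eq:ss} in $\bar V\otimes(U/E)$ with constant $\gamma$.

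Let $\bar P_a$ be the image of $P_a$ in $U/E$, and let $p_a=\dim\bar P_a$. Applying \eqref{eq:ss} to $Y=\sum_a\bar V_a\otimes\bar P_a$ gives $\gamma\dim Y\ge\sum_ac_ap_a$. By \eqref{eq:sub}, the space $\sum_a\bar V_a\otimes P_a$ contains $\bar V\otimes E$, with quotient $Y$. Therefore
\[
cs+\frac1\gamma\sum_ac_ap_a\le\sum_ac_a\bigl(p_a+\dim(E\cap Q_{T_a})\bigr).
\]
Since $\gamma\ge1$ and $p_a\le\dim U-s$, this rearranges to
\[
s\le\Bigl(1-\frac1\gamma\Bigr)\dim U+\sum_a\frac{c_a}{\gamma c}\dim(E\cap Q_{T_a}).
\]
The weights $c_a/(\gamma c)$ sum to one and do not depend on the query. So Lemma~\ref{lem:priv} gives $s\le(1-1/\alpha)\Delta/k+\Delta/m$.
\end{IEEEproof}

The second family has colluding sets that are as large as a positive $\kappa$ permits.

\begin{theorem}\label{thm:crit}
Suppose that $\T$ has $r$ maximal sets, all of size $n-k$. Then
\[
1/r\le\Rall_m\le R^1_m\le1/r+k/m .
\]
\end{theorem}
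\begin{IEEEproof}
The uniform distribution on the complements of the maximal sets shows that $\kappa\ge1/r$. For the upper bound, fix a query of a $\T$-secure $1$-generic scheme and a server $j$. Let $\T_j$ be the family of maximal sets that omit $j$, and consider the natural map
\[
\textstyle\Phi:Q_j\to\bigoplus_{T\in\T_j}\Fb^{ms}/Q_T .
\]
Let $G$ be an MDS code that the scheme serves. Given $v\in V$ and $e\in E_i$, write $v\otimes e=\sum_\ell g_\ell\otimes q_\ell$ with $q_\ell\in Q_\ell$. For $T\in\T_j$, the columns indexed by $S=[n]\setminus T$ form a basis of $V$. Reducing modulo $Q_T$ gives $q_j\equiv\lambda_T(G,v)\,e$, where $\lambda_T(G,v)$ is the coefficient of $g_j$ when $v$ is written in this basis.

By Cramer's rule, $\lambda_T$ is a rational function with denominator $\det[g_\ell]_{\ell\in S}$ and a non-zero numerator that does not involve $g_j$. These denominators are pairwise non-proportional irreducible polynomials. So the functions $\lambda_T$, $T\in\T_j$, are linearly independent over $\Fb$. The admissible pairs $(G,v)$ are Zariski dense, and hence the vectors $(\lambda_T(G,v))_T$ span $\Fb^{\T_j}$.

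As $Q_j$ does not depend on $G$, the image of $\Phi$ contains $\bigoplus_{T\in\T_j}(E_i+Q_T)/Q_T$. Each maximal set omits $k$ servers, so summing over $j$ gives
\[
|Q|\ge k\sum_{T\text{ maximal}}\bigl(s-\dim(E_i\cap Q_T)\bigr).
\]
By Lemma~\ref{lem:priv}, $\Delta\ge kr(s-\Delta/m)$, which is the claim.
\end{IEEEproof}

\begin{example}
Let any $n-k$ servers collude. A user who knows the scalar MDS code achieves the rate $1/n$ \cite[Thm.~2]{tge}. By Theorem~\ref{thm:crit}, linear schemes that serve almost every scalar code have optimal limiting rate $1/\binom nk$. So the price of independence can be exponential in $n$ already for scalar codes.
\end{example}

\section{Conclusion}

For linear schemes and many files, we have determined the best rate of code-independent PIR under every collusion pattern, in two senses. Serving every MDS array code forces decoding by peeling, and the optimal rate is $\kappa$. Serving almost every code of large block size admits all semistable arrangements, and the optimal rate tends to $\kappa^*$. The two agree under $t$-collusion and can otherwise differ by an unbounded factor. It remains open whether $R^1_m\to\kappa^*$ for every pattern, and we do not know this even for general $t$-collusion. We also have no algorithm for computing $\kappa^*$, and our converses do not cover non-linear schemes.

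\end{document}
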